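\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, parskip, fullpage, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof that non-neutral genealogies\\ converge to the Kingman coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Koskela, Jenkins, Johansen and Span\`o that time-changed genealogies of non-neutral particle systems converge to the Kingman coalescent in the Skorokhod $J_1$ topology.
The inequality $1 - x \leq e^{-x}$ gives an upper bound on the joint law of holding times and mergers, and a comparison of total masses turns that bound into a limit.
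No series expansion or tightness argument is needed, and two of the five hypotheses are dropped.
Like the original proof, ours applies hypotheses at the random generations in which mergers occur.
An example shows that some such reading is unavoidable: the theorem is false if its hypotheses are imposed only at deterministic generations and labels.
\end{abstract}

\section{Introduction}

Convergence of the genealogies of interacting particle systems to the Kingman coalescent \cite{Kin82} was studied in \cite{KJJS20, BJJK21, BJJK23}, with sequential Monte Carlo as the main application.
Those papers use a transition probability formula which, as Rubenthaler \cite{Rub23} observed, can fail when fitness is inherited.
Koskela, Jenkins, Johansen and Span\`o \cite[Theorem 1]{KJJS24} avoided the formula by conditioning on all particle locations, and obtained convergence on a random timescale which is restarted at each merger.
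Theirs is the only proof of that theorem known to us.
It expands a survival probability as an alternating series and bounds the series on both sides by a combinatorial lemma.
It then identifies the merging pair, assembles the finite-dimensional distributions, and controls a modulus of continuity in the manner of \cite{Moh99}.
We replace these steps with a single one-sided estimate.

The model is that of \cite{KJJS24}, with generations numbered backwards from the present.
Generation $k \geq 0$ consists of $N$ particles, labelled by $[N] := \{1, \ldots, N\}$, whose locations $X_k = (X_k(1), \ldots, X_k(N))$ lie in a Polish space.
Particle $i$ of generation $k - 1$ has parent $a_k(i)$ in generation $k$.
Given generation $k$ and everything older, the vector $a_k$ is drawn from a law which depends only on $X_k$ and has marginals
\begin{equation}\label{marginals}
\bbP( a_k(i) = m \mid X_k ) = \frac{ g_k( X_k(m) ) }{ \sum_{v = 1}^N g_k( X_k(v) ) },
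\end{equation}
where $g_k > 0$ is a fitness function.
The joint law, called the resampling scheme, is otherwise arbitrary.
The locations $X_{k-1}(i)$ are then drawn independently from mutation densities $M_k( X_k( a_k(i) ), \cdot )$.
Write $\bfX := (X_k)_{k \geq 0}$ and $\bbP^{\bfX} := \bbP( \cdot \mid \bfX )$.
Our proof uses the model only through two forms of its Markov property.
\begin{itemize}
\item[(M1)] Under $\bbP^{\bfX}$ the vectors $a_1, a_2, \ldots$ are independent, and the law of $a_k$ depends on $\bfX$ only through $(X_{k-1}, X_k)$.
\item[(M2)] Given $X_j$, the tuple $(a_1, \ldots, a_j)$ is independent of $(X_k)_{k > j}$.
\end{itemize}

Fix a sample of $n \geq 2$ distinct labels in generation 0.
Let $\bar{G}_k = \bar{G}_k^{N,n}$ be the partition of $[n]$ which groups the sampled particles by their ancestor in generation $k$, and let $G_k$ be the same partition with each block marked by the label of that ancestor.
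A partition $\xi$ has $|\xi|$ blocks, and $\xi \prec \eta$ means that joining two of them produces $\eta$.
There are $\lambda_\xi := \binom{|\xi|}{2}$ such partitions $\eta$.
The Kingman $n$-coalescent $(\Pi_t^n)_{t \geq 0}$ starts from the singletons and jumps from $\xi$ to each of them at rate one.

The conditioning on $\bfX$, the timescale, and the plan of treating one merger at a time all come from \cite{KJJS24}.
That cumulative hazard is the clock which makes waiting times exponential is classical \cite{Mey71, Pap72}.
Approximate versions are given in \cite{Fre74, Bro83}, and a discrete-time version which spreads each event over its time step is in \cite{HPB10}.
Our starting point is that, once each generation is spread over its interval of clock time, the main hypothesis of \cite{KJJS24} is a statement about a density.
Holding times and merging pairs can then be handled together.
As in the proof of Scheff\'e's lemma \cite{Sch47}, a bound on one side suffices when the total mass is known.
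No result from these papers is assumed below.

One point in the statement of \cite[Theorem 1]{KJJS24} needs care.
Its hypotheses are limits indexed by a starting generation and a tuple of labels, and the statement does not say how these may vary with $N$.
Its proof applies them to the generation and labels of the preceding merger, which are random.
We make that reading explicit and prove the theorem in Section \ref{section:theorem}.
In Section \ref{section:schemes} we check the hypotheses, so read, for multinomial resampling, and show that the statement is false if only deterministic starting points are allowed.

\section{The convergence theorem}\label{section:theorem}

A \emph{start} is a triple $z = (\xi, \ell, j)$, where $\xi$ is a partition with at least two blocks, $\ell$ assigns distinct labels in $[N]$ to those blocks, and $j \geq 0$ is a generation.
Let $\bbP_z^{\bfX}$ be the law, given $\bfX$, of the genealogy traced back from $G_j = (\xi, \ell)$.
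For $k > j$, $\eta \neq \xi$ and $t > 0$, set
\begin{align*}
p_N(z; k, \eta) &:= \bbP_z^{\bfX}( \bar{G}_k = \eta \mid \bar{G}_{k-1} = \xi ), &
c_N(z; k) &:= \frac{1}{\lambda_\xi} \sum_{\eta \neq \xi} p_N(z; k, \eta), \\
C_N(z; k) &:= \sum_{i = j + 1}^k c_N(z; i), &
\tau_N(z; t) &:= \min\{ k > j : C_N(z; k) \geq t \},
\end{align*}
with $C_N(z; j) := 0$ and $\min \emptyset := \infty$.
If the conditioning event is null, any fixed distribution may serve as the conditional law.
The hypotheses concern the generation in which the clock $C_N$ reaches $t$, so we abbreviate
\begin{equation*}
d_N(z; t) := c_N( z; \tau_N(z; t) ), \qquad
r_N(z; t, \eta) := \frac{ p_N( z; \tau_N(z; t), \eta ) }{ c_N( z; \tau_N(z; t) ) }.
\end{equation*}
The denominator is positive when $\tau_N(z; t) < \infty$.
When $\tau_N(z; t) = \infty$ we put $d_N := 0$ and $r_N := \one\{ \xi \prec \eta \}$, so that the hypotheses on $d_N$ and $r_N$ impose nothing on that event.
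In both cases
\begin{equation}\label{basic}
\lambda_\xi \, d_N(z; t) \leq 1, \qquad \sum_{\eta \neq \xi} r_N(z; t, \eta) = \lambda_\xi.
\end{equation}

Let $K_0 := 0$, let $K_m$ be the $m$th generation in which $\bar{G}$ changes (infinite if there is none), and write $\xi_m := \bar{G}_{K_m}$.
If $K_m < \infty$ and $|\xi_m| \geq 2$, we call $Z_m := (G_{K_m}, K_m)$ the $m$th \emph{restart}.
Since $\tau_N(Z_m; t) \geq K_{m+1}$ exactly when $t > C_N(Z_m; K_{m+1} - 1)$, the process $t \mapsto \bar{G}_{\tau_N(Z_m; t)}$ first jumps at time
\begin{equation*}
T_{m+1} := C_N( Z_m; K_{m+1} - 1 ).
\end{equation*}
We put $T_{m+1} := \infty$ if $K_{m+1} = \infty$.
The rescaled genealogy of \cite{KJJS24} is the right-continuous concatenation
\begin{equation}\label{path}
\bar{G}_{\tau_N(t)}^{N,n} := \xi_m \qquad \text{for } T_1 + \ldots + T_m \leq t < T_1 + \ldots + T_{m+1}.
\end{equation}

For random variables $f_N(z)$ indexed by starts, we say that $f_N(z) \to 0$ \emph{at restarts} if $f_N(Z_m) \to 0$ in probability for each $m \in \{0, \ldots, n - 2\}$, where $f_N(Z_m) := 0$ if $Z_m$ is undefined.

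\begin{thm}\label{thm:main}
Fix $n \geq 2$.
Suppose that for every $t > 0$, as $N \to \infty$,
\begin{align}
e_N(z; t) := \bbE[ d_N(z; t) \mid X_j ] &\to 0, \label{small_steps} \\
\max_{\eta : \xi \prec \eta} | r_N(z; t, \eta) - 1 | &\to 0 \label{uniform_pairs}
\end{align}
at restarts, and that
\begin{equation}\label{clock_runs}
\bbP( \tau_N(z; t) = \infty ) \to 0
\end{equation}
for each start $z = ( \{ \{1\}, \{2\} \}, \ell, 0 )$ in which $\ell$ is a pair of sampled labels.
Then $( \bar{G}_{\tau_N(t)}^{N,n} )_{t \geq 0}$ converges weakly to $( \Pi_t^n )_{t \geq 0}$ in the Skorokhod $J_1$ topology.
\end{thm}

\begin{rem}\label{rem:comparison}
Conditions \eqref{small_steps}, \eqref{uniform_pairs} and \eqref{clock_runs} are the second, fourth and fifth hypotheses of \cite[Theorem 1]{KJJS24}, where they are assumed almost surely and for all sample sizes and starts.
The first and third,
\begin{equation}\label{unused}
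\bbE[ c_N(z; k) \mid X_j ] \to 0, \qquad
\bbE\Bigg[ \sum_{k = j + 1}^{\tau_N(z; t)} c_N(z; k)^2 \Bigm| X_j \Bigg] \to 0,
\end{equation}
are not needed.
\end{rem}

\begin{rem}\label{rem:reading}
If \eqref{small_steps} and \eqref{uniform_pairs} hold along all sequences of starts $z_N$ outside a single null set, then they hold at restarts.
The original proof substitutes a restart for $z$ in its Part 3.
For $n = 2$ the only restart is the deterministic $Z_0$, so the substitution changes nothing.
In general it cannot be justified from limits for fixed $\ell$ and $j$, nor from limits along each deterministic sequence with its own null set; see Proposition \ref{prop:islands}.
\end{rem}

\begin{proof}
Part 1 bounds the law of one merger from above, Part 2 iterates the bound, and Part 3 shows that it is attained in the limit.

\textbf{Part 1.}
Fix a start $z = (\xi, \ell, j)$, a partition $\eta \neq \xi$ and an interval $I \subseteq [0, \infty)$.
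In this part we write $\lambda = \lambda_\xi$ and suppress $N$ and $z$ in the notation above.
Let $K$ be the first generation after $j$ with a merger.
By the chain rule and $1 - x \leq e^{-x}$,
\begin{equation}\label{survival}
\bbP_z^{\bfX}( K > k ) = \prod_{i = j + 1}^k ( 1 - \lambda c(i) ) \leq e^{ - \lambda C(k) }, \qquad k \geq j.
\end{equation}
For $k > j$, the set $\{ t : \tau(t) = k \}$ is the interval $( C(k-1), C(k) ]$.
It has length $c(k)$, and on it $r(t, \eta) = p(k, \eta) / c(k)$.
Hence
\begin{equation*}
p(k, \eta) = \int_{C(k-1)}^{C(k)} r(t, \eta) \, \rmd t,
\end{equation*}
both sides being zero if $c(k) = 0$.
Put $\underline{t} := C(k-1)$ for $t$ in this interval, put $\underline{t} := t$ if $\tau(t) = \infty$, and define
\begin{equation*}
h_N(z; t) := \one_I( \underline{t} ) \, e^{ - \lambda \underline{t} } \, r(t, \eta).
\end{equation*}
Summing over the value of $K$ and using \eqref{survival},
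\begin{align}
\bbP_z^{\bfX}( K < \infty, \ C(K-1) \in I, \ \bar{G}_K = \eta )
&= \sum_{k > j} \one_I( C(k-1) ) \, \bbP_z^{\bfX}( K > k - 1 ) \, p(k, \eta) \notag \\
&\leq \int_0^\infty h_N(z; t) \, \rmd t. \label{one_merger}
\end{align}
The definition of $\underline{t}$ and \eqref{basic} also give
\begin{equation}\label{domination}
t - d(t) \leq \underline{t} \leq t, \qquad 0 \leq h_N(z; t) \leq \lambda e^{ 1 - \lambda t }.
\end{equation}

\textbf{Part 2.}
Fix a chain of strictly coarsening partitions $\eta_0, \ldots, \eta_s$ leading from the singletons to $\{ [n] \}$, and intervals $I_1, \ldots, I_s \subseteq [0, \infty)$.
Let $A_0$ be the certain event, and for $1 \leq m \leq s$ let
\begin{equation*}
A_m := \{ T_i \in I_i \text{ and } \xi_i = \eta_i \text{ for } 1 \leq i \leq m \}, \qquad
q_m := \one\{ \eta_{m-1} \prec \eta_m \} \int_{I_m} \exp( - \lambda_{\eta_{m-1}} t ) \, \rmd t.
\end{equation*}
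The product $q_1 \cdots q_s$ is the probability that the holding times and successive states of $\Pi^n$ satisfy the conditions defining $A_s$.
We claim that
\begin{equation}\label{upper_bound}
\limsup_{N \to \infty} \bbP( A_s ) \leq q_1 \cdots q_s.
\end{equation}

Fix $0 \leq m < s$, and take $\xi = \eta_m$, $\eta = \eta_{m+1}$ and $I = I_{m+1}$ in Part 1.
Given $\bfX$, the event $A_m \cap \{ Z_m = (\xi, \ell, j) \}$ is determined by $a_1, \ldots, a_j$.
Summing over $\ell$ and $j$, we obtain from (M1) and \eqref{one_merger} that
\begin{equation}\label{recursion}
\bbP( A_{m+1} ) \leq \int_0^\infty \bbE[ \one_{A_m} h_N(Z_m; t) ] \, \rmd t.
\end{equation}
The event $\{ Z_m = z \}$ is a function of $a_1, \ldots, a_j$ alone, while $d_N(z; t)$ is a function of $(X_k)_{k \geq j}$ by (M1).
So (M2), \eqref{small_steps} and the bound $e_N \leq 1$ yield
\begin{equation*}
\bbE[ d_N(Z_m; t) ] = \sum_z \bbE[ \one\{ Z_m = z \} \, e_N(z; t) ] = \bbE[ e_N(Z_m; t) ] \to 0.
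\end{equation*}
By \eqref{domination}, $\underline{t} - t \to 0$ in probability at $z = Z_m$.
By \eqref{uniform_pairs}, the $\lambda$ terms with $\xi \prec \eta$ in the sum in \eqref{basic} tend to one there, so the other terms tend to zero.
Therefore, for every $t > 0$ which is not an endpoint of $I$,
\begin{equation*}
\one_{A_m} \big| h_N(Z_m; t) - \one_I(t) \, e^{ - \lambda t } \, \one\{ \xi \prec \eta \} \big| \to 0 \qquad \text{in probability}.
\end{equation*}
The left-hand side is at most $\lambda e^{1 - \lambda t}$ by \eqref{domination}.
Dominated convergence, first for the expectation and then for the integral, turns \eqref{recursion} into $\bbP( A_{m+1} ) \leq \bbP( A_m ) \, q_{m+1} + o(1)$.
Induction on $m$ gives \eqref{upper_bound}.

\textbf{Part 3.}
Apply \eqref{survival} with $k = \tau_N(z; t)$ to a start $z$ formed by two sampled particles in generation 0.
Their lineages never merge with probability at most $\bbP( \tau_N(z; t) = \infty ) + e^{-t}$.
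As $t$ is arbitrary, \eqref{clock_runs} and a union bound over pairs show that the sample has a common ancestor with probability tending to one.

Fix $t_1, \ldots, t_{n-1} \geq 0$.
Let the chain in Part 2 range over all possibilities, and let each $I_i$ be either $[0, t_i]$ or $(t_i, \infty)$.
The finitely many events $A_s$ so obtained partition the event that the sample has a common ancestor, so their probabilities sum to $1 - o(1)$.
Their upper bounds in \eqref{upper_bound} sum to one.
Subtracting all but one of these probabilities from the total shows that the remaining one has $\liminf$ at least equal to its bound.
Hence $\bbP( A_s ) \to q_1 \cdots q_s$ in every case.
In other words, with probability tending to one there are exactly $n - 1$ mergers, and $(T_i, \xi_i)_{1 \leq i \leq n - 1}$ converges in distribution to the holding times and jump chain of $\Pi^n$.

The path \eqref{path} is a $J_1$-continuous function of these variables wherever all holding times are positive, as those of $\Pi^n$ are almost surely.
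Indeed, if the states agree and the holding times converge to positive limits, take the piecewise linear time change which matches the jump times and has slope one after the last of them.
It carries one path onto the other and converges uniformly to the identity.
The continuous mapping theorem completes the proof.
\end{proof}

\section{Two resampling schemes}\label{section:schemes}

The two results of this section concern the reading of the hypotheses and play no part in the proof of Theorem \ref{thm:main}.
They are proved in Appendix \ref{app:proofs}.

\subsection{Multinomial resampling}

Resampling is multinomial when the entries of $a_k$ are independent given $X_k$.
This is the first application in \cite[Proposition 1]{KJJS24}.
Under the mixing condition used there, the hypotheses hold uniformly over starts, so that imposing them at restarts costs nothing.
We do not revisit stratified resampling, the second application in that paper.

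\begin{prop}\label{prop:multinomial}
Suppose that resampling is multinomial and that, for a constant $\gamma \geq 1$ and a positive function $f$,
\begin{equation}\label{mixing}
\gamma^{-1} f(y) \leq g_k(x) M_k(x, y) \leq \gamma f(y) \qquad \text{for all } k, x, y.
\end{equation}
Then $\tau_N(z; t) < \infty$, $d_N(z; t) \leq \gamma^2 / N$, and $r_N(z; t, \eta) = 1 + O(1/N)$ whenever $\xi \prec \eta$, with a constant depending only on $\gamma$, $n$ and $t$.
In particular, Theorem \ref{thm:main} applies.
\end{prop}

\subsection{Two-island resampling}

If the labels of the lineages are randomised just after the start, then all pairs are equally likely to merge first, whatever structure the population has.
That symmetry need not survive the first merger.
We exploit this with a population split into two isolated islands, an extreme case of the structured populations of \cite{Not90}.
The scheme is artificial, but it satisfies \eqref{marginals}, which is all that the model asks of it.

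\begin{prop}\label{prop:islands}
There is a sequence of particle systems, with $g_k$ and $M_k$ depending on neither $k$ nor $N$, which has the following properties.
For every sample size, every $t > 0$ and every deterministic sequence of starts $z_N = (\xi, \ell_N, j_N)$, all five limits in \eqref{small_steps}--\eqref{unused} hold almost surely.
Nevertheless, $( \bar{G}_{\tau_N(t)}^{N,4} )_{t \geq 0}$ does not converge weakly to $( \Pi_t^4 )_{t \geq 0}$.
\end{prop}

\appendix
\section{Proofs for the two resampling schemes}\label{app:proofs}

As in Part 1, we write $\lambda = \lambda_\xi$ and suppress $N$ and $z$.
Both proofs use the following observation.
Any merger other than a single binary one requires two different, possibly overlapping, pairs of lineages to have a shared parent each.
If any two such pairs do so with probability $O(N^{-2})$, whatever their labels, then averaging over the labels in generation $k - 1$ gives
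\begin{equation}\label{binary_total}
\sum_{\eta : \xi \prec \eta} p(k, \eta) = \lambda c(k) + O(N^{-2}).
\end{equation}

\subsection{Multinomial resampling}

\begin{proof}[Proof of Proposition \ref{prop:multinomial}]
By Bayes' rule, the entries of $a_k$ are independent under $\bbP^{\bfX}$, and $\bbP^{\bfX}( a_k(i) = m )$ is proportional to $g_k( X_k(m) ) M_k( X_k(m), X_{k-1}(i) )$.
By \eqref{mixing} this probability lies in $[ \gamma^{-2} / N, \gamma^2 / N ]$.
The probability that two given particles share a parent therefore lies in the same interval, and two different pairs both do so with probability at most $\gamma^4 / N^2$.
Thus \eqref{binary_total} holds, and
\begin{equation}\label{hazard_bounds}
\frac{1}{\lambda \gamma^2 N} \leq c(k) \leq \frac{\gamma^2}{N}.
\end{equation}
This proves the first two assertions.
From now on let $k = \tau(t)$, so that $k - j \geq N t / \gamma^2$.

We use the minorisation from \cite[Appendix A.1]{KJJS24}.
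The joint law of the parents of $|\xi|$ distinct particles is at least $\theta := \gamma^{-2 |\xi|}$ times the uniform law on $[N]^{|\xi|}$.
Up to the first merger, each step can therefore be generated by tossing an independent coin with success probability $\theta$, and drawing the parents from the uniform law on success and from the remainder on failure.
The uniform law is exchangeable.
So, conditionally on the first success occurring in any given generation among $j + 1, \ldots, k$, the events $\{ K = k, \bar{G}_k = \eta \}$ with $\xi \prec \eta$ are equally likely.
Their probabilities under $\bbP_z^{\bfX}$ thus differ by at most $(1 - \theta)^{N t / \gamma^2}$.

Dividing these probabilities by $\bbP_z^{\bfX}( K > k - 1 )$ gives the numbers $p(k, \eta)$.
For $N \geq 2 \lambda \gamma^2$ the divisor is at least $e^{-2 \lambda t}$, by the product formula in \eqref{survival}, the inequality $1 - x \geq e^{-2x}$ on $[0, 1/2]$, and $C(k-1) < t$.
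Hence the terms of the sum in \eqref{binary_total} differ by an exponentially small amount, and each equals $c(k) + O(N^{-2})$.
Now divide by $c(k)$ and use \eqref{hazard_bounds}.
\end{proof}

\subsection{Two-island resampling}

\begin{proof}[Proof of Proposition \ref{prop:islands}]
Take real locations and $g_k \equiv 1$, and let $M_k(x, \cdot)$ be uniform on $[ \lfloor x \rfloor - 1, \lfloor x \rfloor )$.
Let $R$ be uniform on $[N^4]$ and, given $R$, let the $X_k(i)$ be independent and uniform on $[k - R, k - R + 1)$.
This is consistent with $M_k$ for any choice of parents, and $k - R = \lfloor X_k(1) \rfloor$ is a function of $X_k$.
Generation $k$ is resampled as follows.
\begin{itemize}
\item If $k - R \leq 0$, then $a_k$ is a uniformly random permutation.
\item If $1 \leq k - R \leq N^2$ and $N$ is even, call $k$ an \emph{island generation}.
Split $[N]$ into its lower and upper halves.
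One fair coin selects one of the two bijections between the halves of the children and the halves of the parents.
Each child then independently picks a uniform parent from the half assigned to its own.
\item Otherwise resampling is multinomial.
\end{itemize}
All marginals are uniform, so \eqref{marginals} holds.
The location of a child carries no information about its parent, so these are also the laws of the $a_k$ under $\bbP^{\bfX}$.

We first check the hypotheses, taking $N \geq 2 |\xi|$ so that no conditioning event is null.
In any generation, two particles share a parent with probability at most $2/N$, and two different pairs both do so with probability at most $4 / N^2$.
Hence \eqref{binary_total} holds, $c(k) \leq 2/N$, and $\sum_{k = j + 1}^{\tau(t)} c(k)^2 \leq 2 (t + 1) / N$.
All but finitely many generations are multinomial and have $\lambda c(k) \geq 1/N$, so $\tau(t) < \infty$.
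This gives \eqref{small_steps}, \eqref{clock_runs} and \eqref{unused}, uniformly over starts.

Condition \eqref{uniform_pairs} is trivial for $|\xi| = 2$, so let $|\xi| \geq 3$ and $k = \tau(t)$.
As $c(k) > 0$, generation $k$ is a multinomial or an island generation.
Two of the lineages always lie in the same half, so $\lambda c(k) \geq 1/N$ in either case.
Suppose that $j + 1$ is not an island generation.
Then the parents of the particles $\ell$ form an exchangeable vector, independent of $a_{j+2}, a_{j+3}, \ldots$ under $\bbP^{\bfX}$.
All terms of the sum in \eqref{binary_total} are therefore equal, and $r(t, \eta) = 1 + O(1/N)$ for $\xi \prec \eta$.
For deterministic $j_N$, the probability that $j_N + 1$ is an island generation is at most $N^2 / N^4$.
By the Borel--Cantelli lemma this happens for only finitely many $N$, so \eqref{uniform_pairs} holds almost surely.

Now let $n = 4$, and let $N \to \infty$ through even values.
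The ancestors of the sample in generation $R$ are four distinct, uniformly chosen particles.
With probability tending to $3/8$, two of them lie in each half.
These two pairs stay apart throughout the $N^2$ island generations, and each pair fails to merge during them with probability $(1 - 2/N)^{N^2} \to 0$.
If both pairs merge, no block of size three ever forms.
Writing $U$ for the set of paths which at some time have a block of size three, we obtain
\begin{equation*}
\liminf_{N \to \infty} \bbP\big( \bar{G}_{\tau_N(\cdot)}^{N,4} \in U \big) \leq \frac{5}{8} < \frac{2}{3} = \bbP( \Pi^4 \in U ),
\end{equation*}
where the equality holds because two of the three possible second mergers create such a block.
The set $U$ is open: a c\`adl\`ag path in a finite space takes each of its values at a continuity point, and $J_1$ convergence implies convergence at continuity points.
By the portmanteau theorem, weak convergence fails.
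\end{proof}

\begin{thebibliography}{BJJK23}

\bibitem[BJJK21]{BJJK21}
S.~Brown, P.~A. Jenkins, A.~M. Johansen, and J.~Koskela.
Simple conditions for convergence of sequential Monte Carlo genealogies with applications.
\emph{Electron. J. Probab.}, 26(1):1--22, 2021.

\bibitem[BJJK23]{BJJK23}
S.~Brown, P.~A. Jenkins, A.~M. Johansen, and J.~Koskela.
Weak convergence of non-neutral genealogies to Kingman's coalescent.
\emph{Stochastic Process. Appl.}, 162:76--105, 2023. arXiv:2110.05356.

\bibitem[Bro83]{Bro83}
T.~C. Brown.
Some Poisson approximations using compensators.
\emph{Ann. Probab.}, 11(3):726--744, 1983.

\bibitem[Fre74]{Fre74}
D.~Freedman.
The Poisson approximation for dependent events.
\emph{Ann. Probab.}, 2(2):256--269, 1974.

\bibitem[HPB10]{HPB10}
R.~Haslinger, G.~Pipa, and E.~Brown.
Discrete time rescaling theorem: determining goodness of fit for discrete time statistical models of neural spiking.
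\emph{Neural Comput.}, 22(10):2477--2506, 2010.

\bibitem[Kin82]{Kin82}
J.~F.~C. Kingman.
The coalescent.
\emph{Stochastic Process. Appl.}, 13(3):235--248, 1982.

\bibitem[KJJS20]{KJJS20}
J.~Koskela, P.~A. Jenkins, A.~M. Johansen, and D.~Span\`o.
Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo.
\emph{Ann. Statist.}, 48(1):560--583, 2020. Erratum, 2022, doi:10.1214/21-AOS2135.

\bibitem[KJJS24]{KJJS24}
J.~Koskela, P.~A. Jenkins, A.~M. Johansen, and D.~Span\`o.
Genealogical processes of non-neutral population models under rapid mutation.
arXiv:2406.16465, 2024.

\bibitem[Mey71]{Mey71}
P.-A. Meyer.
D\'emonstration simplifi\'ee d'un th\'eor\`eme de Knight.
In \emph{S\'eminaire de Probabilit\'es V}, Lecture Notes in Math. 191, pages 191--195. Springer, 1971.

\bibitem[M\"oh99]{Moh99}
M.~M\"ohle.
Weak convergence to the coalescent in neutral population models.
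\emph{J. Appl. Probab.}, 36(2):446--460, 1999.

\bibitem[Not90]{Not90}
M.~Notohara.
The coalescent and the genealogical process in geographically structured population.
\emph{J. Math. Biol.}, 29:59--75, 1990.

\bibitem[Pap72]{Pap72}
F.~Papangelou.
Integrability of expected increments of point processes and a related random change of scale.
\emph{Trans. Amer. Math. Soc.}, 165:483--506, 1972.

\bibitem[Rub23]{Rub23}
S.~Rubenthaler.
Counterexample to a transition probability formula for the ancestral process.
Preprint, 2023.

\bibitem[Sch47]{Sch47}
H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Ann. Math. Statist.}, 18(3):434--438, 1947.

\end{thebibliography}

\end{document}
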